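# Identification With Arbitrary Interventional Inputs: A Complete Graphical Invariant and a Bell Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theory for causal effects has been extended from a single observed distribution to arbitrary collections of marginal and conditional interventional distributions. This theory describes hidden variables by a mixed graph, the latent projection. We determine exactly what identification from such inputs depends on. For positive discrete models, two hidden variable DAGs agree on every identification problem, including problems with added treatments and selection criteria, if and only if they have the same latent projection and the same co-connected sets of variables with a common hidden parent. In particular, the latent projection suffices exactly when every bidirected triangle carries at least two directed edges. We then show that identification can depend on the hidden variables being classical. There are inputs that fit a classical model and identify an effect, while a quantum confounder produces the same inputs and a different effect. This is ruled out exactly when every bidirected-connected set has a single sink. Both criteria can be checked in polynomial time.

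## 1 Introduction

A causal effect compares the responses $\mathbf Y(\mathbf a)$ that outcomes would show under different settings $\mathbf a$ of treatments. These responses are rarely sampled directly. An analysis therefore starts with identification: a proof that all causal models compatible with the available distributions give the same value to $p(\mathbf Y(\mathbf a))$. The models are usually those of a directed acyclic graph (DAG) in which some variables are hidden.

When the observed joint distribution is available, the ID algorithm solves this problem (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). It needs very little information about the hidden variables. It reads only the *latent projection*, an acyclic directed mixed graph (ADMG) that records which pairs of observed variables are confounded. The same is true when fully recorded experiments are added (Lee et al., 2019; Kivva et al., 2022).

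Lee and Shpitser (2020) allowed the inputs to be ancestral marginals, arbitrary marginals, or arbitrary conditionals of interventional distributions. They gave an algorithm for each case and left open whether the last two are complete. Related methods are due to Lee and Bareinboim (2020) and Tikka et al. (2021). Kivva et al. (2026) recently showed that do-calculus is incomplete for marginal inputs. All of this work keeps the latent projection as its description of the model. One question comes before any completeness theorem: what must an algorithm be told about the hidden variables?

The closest earlier results concern which data a model can generate. Evans (2016) introduced the mDAG, which records every set of variables with a common hidden parent. Ansanelli et al. (2024) showed that the mDAG is exactly what experiments can distinguish, and Carey et al. (2025) extended this to selection. On the side of identification, Tramontano et al. (2024) found that structure beyond the ADMG matters in linear non-Gaussian models. Quantum confounders are known to violate classical bounds on unidentified effects (Gachechiladze et al., 2020), while some classical identification criteria survive in quantum models (Friend and Kissinger, 2023).

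In this paper we answer the question for nonparametric identification. Theorem 1 gives a complete invariant of a hidden variable DAG, which we call its *fusion projection*. It is strictly finer than the ADMG and strictly coarser than the mDAG. Theorem 2 characterizes the graphs on which identification also depends on the confounders being classical.

### 1.1 Motivating Example

Let $X_1$ be blood pressure, $X_2$ kidney function and $X_3$ blood glucose. Suppose that $X_1\to X_2$ is the only directed edge and that every pair is confounded. One analyst attributes the confounding to three independent hidden causes, one for each pair. Another attributes it to a single cause, such as frailty. Both draw the same ADMG.

Consider experiments that measure $\{X_1,X_3\}$, $\{X_2,X_3\}$ or a single variable, and intervene on the rest. At a fixed setting of the interventions, write $p_{13},p_{23},p_1,p_2,p_3$ for the population distributions of the measured variables. Each study reports only on units meeting selection criteria whose probabilities are unknown. We will construct a collection of such experiments, together with selected observational studies, that determines

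$$
p_{13}\,p_{23}\,p_1^2\,p_2^2\,/\,p_3^5
$$

up to a constant factor. For the first analyst this function determines $p_3$, because of an inequality obeyed by independent causes. For the second analyst, $p_3$ is not identified.

Now add a second directed edge among the three variables. The analysts still have different mDAGs, and suitable data could show that the first analyst is wrong. Nevertheless, they now agree about the identifiability of every effect from every collection of studies.

A different phenomenon appears with one hidden variable, in the graph $A\to X\leftrightarrow Y\leftarrow B$. We will construct studies that identify $p(X(a)=1)$, and results of these studies for which the identified value exceeds $0.99$. A quantum confounder produces exactly the same results with $p(X(a)=1)<0.04$.

Section 2 gives the preliminaries. Section 3 gives conditions under which identification transfers between models. Section 4 shows that these conditions are necessary and states the main theorems. Section 5 concludes. All proofs are in the Appendix.

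## 2 Graphs and Graphical Models

Capital letters denote variables, lower case letters values, and bold letters sets. A *hidden variable DAG* $\mathcal G$ has observed vertices $\mathbf V$ and hidden vertices. We take the hidden vertices to be parentless, which loses no generality (Evans, 2016). We write $\operatorname{pa}(V)$ for the observed parents of $V$, and $\mathbf h_V$ for the values of its hidden parents.

A *face* is a set of observed vertices with a common hidden parent. Singletons also count as faces. We write $U\leftrightarrow V$ if $\{U,V\}$ is a face. The ADMG consists of these bidirected edges and the directed edges within $\mathbf V$.

A nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* of a set $\mathbf S$ are its maximal connected subsets. A *sink* of $\mathbf S$ is an element with no child in $\mathbf S$.

### 2.1 Interventional Kernels

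A *model* of $\mathcal G$ specifies finite state spaces, a product distribution $p(\mathbf h)$ for the hidden variables, and a kernel for each observed vertex given its parents. The model is *positive* if these kernels are strictly positive. When every variable outside $\mathbf S\subseteq\mathbf V$ is set by intervention, $\mathbf S$ has the distribution

$$
Q[\mathbf S](\mathbf x)=\sum_{\mathbf h}p(\mathbf h)\prod_{V\in\mathbf S}p(x_V\mid \mathbf x_{\operatorname{pa}(V)},\mathbf h_V).
$$

When building a model, we may place a new independent hidden variable on any face. It can be absorbed into an existing hidden variable or, for a singleton, averaged into a kernel.

The function $Q[\mathbf S]$ depends only on the values of $\mathbf S\cup\operatorname{pa}(\mathbf S)$. It satisfies the identities (Tian and Pearl, 2002)

$$
Q[\mathbf S]=\prod_{\mathbf D\text{ a district of }\mathbf S}Q[\mathbf D],
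\qquad
\sum_{x_V}Q[\mathbf S]=Q[\mathbf S\setminus\{V\}]\quad\text{for each sink }V\text{ of }\mathbf S. \tag{1}
$$

These identities underlie the fixing operator and the nested Markov factorization (Richardson et al., 2023). A *kernel family* is any collection of strictly positive functions $Q[\mathbf S]$ with these properties and with $Q[\emptyset]=1$. Every model with $p(\mathbf V)>0$ gives a kernel family, since $Q[\mathbf S]\ge Q[\mathbf V]$.

### 2.2 Identification Problems

A *term* is an expression $p(\mathbf S(\mathbf b)\mid\mathbf C(\mathbf b)=\mathbf c)$ with $\mathbf S,\mathbf B,\mathbf C$ disjoint. Each variable in $\mathbf B\cup\mathbf C$ either ranges over all its levels or is held at one *named level*. A term is evaluated in a kernel family by marginalizing and conditioning $Q[\mathbf V\setminus\mathbf B]$.

A *problem* consists of a finite set $\mathcal Z$ of input terms and one query term. It is *identified in* $\mathcal G$ if any two positive models of $\mathcal G$ with the same observed state spaces that agree on $\mathcal Z$ also agree on the query. The state spaces are arbitrary, except that they contain the named levels.

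Studies bring variables of their own, such as randomized treatments and selection indicators. We allow for these when comparing graphs.

**Definition 1.** An *extension* adds observed vertices without hidden parents, together with directed edges incident to them, so that each new vertex is parentless or childless. We write $\mathcal G^+$ for the result. Two hidden variable DAGs $\mathcal G,\mathcal G'$ on $\mathbf V$ are *identification equivalent* if, for every extension, the same problems are identified in $\mathcal G^+$ and $\mathcal G'^+$.

## 3 Transferring Identification Between Hidden Variable Models

### 3.1 Padding

Attaching independent noise to each variable does not affect a counterexample to identification. Karvanen (2026) uses a similar enlargement of state spaces to obtain faithful counterexamples.

**Definition 2.** A collection $\tilde Q$ on state spaces $\mathfrak X_V\times\mathfrak M_V$ is a *padding* of $Q$ if, for all $\mathbf S,\mathbf x,\mathbf m$,

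$$
\tilde Q[\mathbf S](\mathbf x,\mathbf m)=Q[\mathbf S](\mathbf x)\prod_{V\in\mathbf S}|\mathfrak M_V|^{-1}.
$$

We say that $\mathcal G$ *simulates* $Q$ if some positive model of $\mathcal G$ generates a padding of $Q$.

**Lemma 1.** *Suppose that $\mathcal G$ simulates two kernel families on the same state spaces. If they agree on the inputs of a problem but not on its query, the problem is not identified in $\mathcal G$.*

### 3.2 Informed Models

The pads look like noise in every experiment, but they can carry messages encrypted with hidden variables. Call a set *rooted* if it is connected, has at least two elements, and has exactly one sink.

In an *informed model* of $\mathcal G$, each vertex $V$ produces a value $x_V$ and a private *note* $a_V$ from a finite set. Besides its parents, $V$ reads one *report* $y_{\mathbf T}$ for each rooted set $\mathbf T$ with sink $V$. If $\mathbf S$ is the set of vertices not intervened on, then

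$$
y_{\mathbf T}=\begin{cases}(a_U)_{U\in\mathbf T\setminus\{V\}}&\text{if }\mathbf T\subseteq\mathbf S,\\ \bot&\text{otherwise.}\end{cases}
$$

Writing $\mathbf y_V$ for the reports read by $V$, the informed model generates

$$
Q[\mathbf S](\mathbf x)=\sum_{\mathbf h}p(\mathbf h)\sum_{\mathbf a_{\mathbf S}}\prod_{V\in\mathbf S}k_V(x_V,a_V\mid\mathbf x_{\operatorname{pa}(V)},\mathbf h_V,\mathbf y_V). \tag{2}
$$

The kernel $k_V$ is defined for all combinations of reports. We require its marginal on $x_V$ to be strictly positive.

**Lemma 2.** *$\mathcal G$ simulates every informed model of $\mathcal G$.*

The encryption adapts the parity construction of Shpitser and Pearl (2006), a version of which Evans (2021) used to create dependence between nonadjacent variables. That rich state spaces can conceal such messages is also the idea behind the nontestability of instruments for continuous treatments (Pearl, 1995; Gunsilius, 2021). Lemma 2 is exact on finite state spaces and holds under all interventions at once.

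### 3.3 The Fusion Projection

Call two observed vertices *unlinked* if no directed edge joins them. A set $\mathbf F$ is *co-connected* if the unlinked pairs in $\mathbf F$ form a connected graph on $\mathbf F$. In general, the connected components of this graph are the *co-components* of $\mathbf F$.

**Definition 3.** The *fusion projection* of $\mathcal G$ consists of its ADMG and its co-connected faces. We say that $\mathcal G$ *covers* $\mathcal G'$ if both of the following hold:

1. Every directed edge of $\mathcal G'$ within $\mathbf V$ is in $\mathcal G$.
2. Every face of $\mathcal G'$ that is a pair, or is co-connected in $\mathcal G$, is a face of $\mathcal G$.

Two graphs cover each other exactly when they have the same fusion projection. To check condition 2, it suffices to inspect the pairs and co-components among the children of each hidden vertex of $\mathcal G'$. This takes polynomial time.

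**Lemma 3.** *If $\mathcal G$ covers $\mathcal G'$, then $\mathcal G$ simulates every positive model of $\mathcal G'$.*

In Section 1.1, the set $\{X_1,X_2,X_3\}$ is co-connected when it carries one directed edge, and ceases to be so when it carries two.

### 3.4 Quantum Hidden Variables

Following Henson et al. (2014), a *quantum model* of $\mathcal G$ gives each hidden vertex $H$ a density operator $\rho_H$ on a tensor product of finite-dimensional spaces, one for each child. Each observed vertex measures the spaces it receives. For each value of its observed parents, it has positive semidefinite operators $E_V(x_V\mid\mathbf x_{\operatorname{pa}(V)})$ that sum to the identity. Then

$$
Q[\mathbf S](\mathbf x)=\operatorname{tr}\Big[\Big(\bigotimes_H\rho_H\Big)\Big(\bigotimes_{V\in\mathbf S}E_V(x_V\mid\mathbf x_{\operatorname{pa}(V)})\otimes\bigotimes_{V\notin\mathbf S}I\Big)\Big].
$$

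We require $Q[\mathbf V]>0$. The result is a kernel family: different districts of $\mathbf S$ measure different states, the operators of a sink sum to $I$, and $Q[\mathbf S]\ge Q[\mathbf V]$. The models of Section 2, which we call *classical*, are those in which all operators are diagonal.

**Lemma 4.** *If every connected set of $\mathcal G$ has exactly one sink, then $\mathcal G$ simulates every kernel family of its ADMG, and in particular every quantum model of $\mathcal G$.*

The hypothesis fails exactly when some unlinked pair is joined by a bidirected path that avoids the children of both endpoints. This can also be checked in polynomial time.

## 4 Completeness

We now show that the conditions of Lemmas 3 and 4 cannot be weakened. When a condition fails, we build a problem that one class of models identifies and the other does not. The first step is to show that selection criteria can prescribe the form of the likelihood ratios between two models that agree on the inputs.

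**Definition 4.** A *tilt system* consists of finitely many unknown positive functions $g_j$, each with a specified set of observed variables as its arguments, and finitely many conditions of two kinds:

1. $p'\propto p\,g_j$, where $p,p'$ are the values in two kernel families of a specified term whose outcome set $\mathbf S$ is the argument set of $g_j$. Proportionality is in $\mathbf s$, at each level of the term.
2. $\prod_j g_j^{n_j}$ is constant, for specified integers $n_j$.

Two kernel families *solve* the system if such functions exist.

**Lemma 5.** *For every tilt system there are an extension by childless vertices and an input set $\mathcal Z$ with the following property. Two kernel families solve the system if and only if they can be completed, by positive kernels for the new vertices, to families that agree on $\mathcal Z$. The set $\mathcal Z$ names only the levels that the system names.*

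The next lemma combines a tilt system with the inequality of Finner (1992), whose use as a constraint on networks is due to Renou et al. (2019). Applied to each of two candidate models in turn, the inequality forces their likelihood ratios to equal one.

**Lemma 6.** *Suppose that $\mathcal G$ does not cover $\mathcal G'$. Then, for some extension by childless vertices, there is a problem identified in $\mathcal G^+$ but not in $\mathcal G'^+$. It has an unconditional query and no named levels.*

The last lemma uses the fact that classical responses to different treatments have a joint distribution. The quantum model is built from the correlations of Hardy (1993).

**Lemma 7.** *Suppose that some connected set of $\mathcal G$ has two sinks. Then there are an extension and a problem with an unconditional query such that:*

1. *any two classical models of $\mathcal G^+$ with positive observed distributions that agree on the inputs agree on the query;*
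2. *one such classical model and a quantum model of $\mathcal G^+$ agree on the inputs and disagree on the query.*

Together with Section 3, these lemmas give the main results.

**Theorem 1.** *For hidden variable DAGs $\mathcal G,\mathcal G'$ on $\mathbf V$, the following are equivalent.*

- *(a) For every extension, every problem identified in $\mathcal G^+$ is identified in $\mathcal G'^+$.*
- *(b) $\mathcal G$ covers $\mathcal G'$.*
- *(c) $\mathcal G$ simulates every positive model of $\mathcal G'$.*

*In particular, $\mathcal G$ and $\mathcal G'$ are identification equivalent if and only if they have the same fusion projection.*

**Corollary 1.** *All hidden variable DAGs with a given ADMG are identification equivalent if and only if every bidirected triangle carries at least two directed edges. On $n\ge6$ vertices, a single ADMG can represent at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ pairwise inequivalent hidden variable DAGs.*

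**Theorem 2.** *For a hidden variable DAG $\mathcal G$, the following are equivalent.*

- *(a) For every extension, every problem identified in $\mathcal G^+$ is identified among the quantum models of $\mathcal G^+$.*
- *(b) For every extension, every problem identified in $\mathcal G^+$ is identified among all kernel families of its ADMG.*
- *(c) Every connected set of $\mathcal G$ has exactly one sink.*

The instrumental variable graph satisfies (c). Quantum confounding therefore changes no identification result in that graph, although it does change bounds. The front-door graph violates (c), since treatment and outcome are both sinks of the connected pair they form.

Fixing, marginalization, conditioning and the chain rule are valid in every kernel family. Theorem 2 therefore shows that, whenever (c) fails, no method built from these operations is complete on all extensions of $\mathcal G$. Adding further consequences of (1) cannot repair this.

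## 5 Conclusions

Identification from arbitrary interventional inputs depends on a hidden variable DAG exactly through its fusion projection. Outside the class of graphs in Theorem 2, it also depends on the hidden variables being classical.

Existing algorithms remain sound, but a completeness claim for conditional inputs must say which hidden variables it allows. For example, allowing only hidden variables with two children, as in Kivva et al. (2026), and allowing all models with a given ADMG, as in Karvanen (2026), define different problems once conditional inputs are admitted.

Two assumptions limit the scope of the results. First, padding uses the convention that the sizes of the state spaces are unrestricted. Second, we required positive kernels, whereas some authors require only $p(\mathbf V)>0$. Our proofs give Theorem 2, and the implication from (a) to (b) in Theorem 1, under that weaker convention too. We do not know whether the converse implication holds under it.

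# Appendix

## A Proofs of Soundness

### Proof of Lemma 1

By adding independent uniform coordinates that no vertex reads, we may assume that both paddings use the same sets $\mathfrak M_V$. Fix $m_V^0\in\mathfrak M_V$, and let a named level $c$ of $V$ denote the state $(c,m_V^0)$.

The value of a term in a padding is its original value times the uniform distribution on the pads of $\mathbf S$. This holds for all values of the pads of $\mathbf B\cup\mathbf C$. The two padded models therefore agree on the inputs and disagree on the query. ∎

### Proof of Lemma 2

*One channel.* Fix a rooted set $\mathbf T$ with sink $V$. For each other $U\in\mathbf T$, choose a child of $U$ in $\mathbf T$, called its successor. Number the possible lists of notes $0,\dots,d-1$ in mixed radix, so that the number of a list is a sum $\sum_{U\ne V}\iota_U(a_U)$. Choose an integer $M>d$ and $\eta\in(0,1)$. Arithmetic on keys and pads is modulo $M$.

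Take a spanning tree of bidirected edges in $\mathbf T$, and place an independent uniform hidden key on each edge. Add the key at one endpoint and subtract it at the other. Let $\kappa_U$ be the total at $U$. The vector $(\kappa_U)_{U\in\mathbf T}$ is uniform among vectors with sum zero. Hence any proper subfamily is independent and uniform.

Give each $U\ne V$ a pad coordinate $m_U$. For $U\in\mathbf T$, let $\mu_U$ be the sum of the coordinates $m_{U'}$ over vertices $U'$ whose successor is $U$. Both $\mu_U$ and $\kappa_U$ are functions of the parents of $U$. Define the *sender factors*

$$
L_U=e\big(m_U-\mu_U-\kappa_U-\iota_U(a_U)\big)\quad(U\ne V),
\qquad e(\xi)=(1-\eta)\mathbb 1[\xi=0]+\eta/M.
$$

Put $\sigma=(1-\eta)^{|\mathbf T|-1}$. For $0\le y<d$, define

$$
D(y\mid z)=\begin{cases}\mathbb 1[y=z]/\sigma&\text{if }0\le z<d,\\ -1/(\sigma(M-d))&\text{if }d\le z<M,\end{cases}
\qquad D(\bot\mid z)=1-\sum_{y=0}^{d-1}D(y\mid z).
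$$

The *receiver factor* is $L_V=D(y\mid\mu_V+\kappa_V)$. The weights $D(\cdot\mid z)$ sum to one, and their average over uniform $z$ is $\mathbb 1[y=\bot]$. Their negative mass tends to zero, uniformly in $z$, as $\eta\to0$ and $M\to\infty$.

We claim that, for all fixed pads, notes and $y$,

$$
\mathbb E_{\text{keys}}\prod_{U\in\mathbf T\cap\mathbf S}L_U
=M^{-|(\mathbf T\cap\mathbf S)\setminus\{V\}|}\times
\begin{cases}\mathbb 1[y=y_{\mathbf T}]&\text{if }V\in\mathbf S,\\ 1&\text{otherwise,}\end{cases} \tag{3}
$$

where $y_{\mathbf T}$ is the report prescribed in Section 3.2.

If $\mathbf T\not\subseteq\mathbf S$, the totals $\kappa_U$ that occur are independent and uniform. Each sender factor averages to $1/M$, and the receiver factor averages to $\mathbb 1[y=\bot]$.

If $\mathbf T\subseteq\mathbf S$, the arguments $\xi_U$ of the sender factors are independent and uniform. Since $\sum_U\kappa_U=0$ and $\sum_U\mu_U=\sum_{U\ne V}m_U$, we have

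$$
\mu_V+\kappa_V=y_{\mathbf T}+\sum_{U\ne V}\xi_U.
$$

The convolution of $|\mathbf T|-1$ copies of $e$ is a mixture of a point mass at zero, with weight $\sigma$, and the uniform distribution. For $y\ne\bot$, the left side of (3) is thus $M^{-(|\mathbf T|-1)}\sigma D(y\mid y_{\mathbf T})$, as required. The case $y=\bot$ follows by summing over $y$.

*The model.* Build a channel for every rooted set, with separate keys and pad coordinates. Define the kernel of a vertex $V$, for its value and all its pad coordinates, as

$$
\sum_{\mathbf y_V}\Big(\prod\text{receiver factors of }V\Big)
\sum_{a_V}k_V(x_V,a_V\mid\mathbf x_{\operatorname{pa}(V)},\mathbf h_V,\mathbf y_V)\prod\text{sender factors of }V. \tag{4}
$$

This sums to one. Multiply (4) over $V\in\mathbf S$, expand the sums, and apply (3) to each channel. The result is (2) times the uniform distribution on the pads of $\mathbf S$.

*Positivity.* Choose the channel parameters in reverse topological order of the sinks. When we reach $V$, every channel in which $V$ sends has been fixed, because its sink is a descendant of $V$. The inner sum in (4) therefore lies in $[\gamma,1]$ for some fixed $\gamma>0$. Choose the channels with sink $V$ so that the product of their receiver weights has negative mass less than $\gamma$. Then (4) is strictly positive. ∎

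### Proof of Lemma 3

Fix a positive model of $\mathcal G'$. By Lemma 2, it suffices to reproduce it by an informed model of $\mathcal G$.

Let $H$ be a hidden vertex of $\mathcal G'$ with children $\mathbf F$. Each co-component of $\mathbf F$ in $\mathcal G$ is a face of $\mathcal G$. Place an independent copy of $H$ on each. If $U,V\in\mathbf F$ and $U\to V$ in $\mathcal G$, then $\{U,V\}$ is a face of $\mathcal G$, and hence a rooted set.

Each $V\in\mathbf F$ chooses a working value of $H$. If some parent $U\in\mathbf F$ has $y_{\{U,V\}}\ne\bot$, then $V$ takes the working value from the note of the first such parent. Otherwise it takes the copy on its own co-component. Do this for every $H$. The note of $V$ lists its working values, and $V$ draws $x_V$ from its original kernel evaluated at them.

Fix $\mathbf S$. The vertices of $\mathbf F\cap\mathbf S$ that have no parent in $\mathbf F\cap\mathbf S$ are pairwise unlinked. They therefore lie in one co-component and use the same copy of $H$. By induction along a topological order, all of $\mathbf F\cap\mathbf S$ uses that copy. The copy used depends only on $\mathbf S$, and copies of different hidden variables are independent. So (2) equals the original $Q[\mathbf S]$. ∎

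### Proof of Lemma 4

For a connected set $\mathbf T$ with sink $V$, put $k_{\mathbf T}=Q[\mathbf T]/Q[\mathbf T\setminus\{V\}]$. By (1), this is a positive kernel for $x_V$ given the other values on $\mathbf T\cup\operatorname{pa}(\mathbf T)$.

A union of connected sets with sink $V$ is again such a set. So for $V\in\mathbf S$ there is a largest one inside $\mathbf S$, which we call $\mathbf T(\mathbf S,V)$. We claim that

$$
Q[\mathbf S]=\prod_{V\in\mathbf S}k_{\mathbf T(\mathbf S,V)}. \tag{5}
$$

Let $V$ be a sink of $\mathbf S$. Then $\mathbf T(\mathbf S,V)$ is its district in $\mathbf S$, so (1) gives $Q[\mathbf S]=k_{\mathbf T(\mathbf S,V)}Q[\mathbf S\setminus\{V\}]$. For $U\ne V$, the set $\mathbf T(\mathbf S,U)$ does not contain $V$, which would be a second sink. Thus (5) follows by induction.

Now define an informed model. The note of $V$ lists the values of $V$ and its observed parents. The vertex selects a largest rooted set $\mathbf T$ whose report is not $\bot$, or $\mathbf T=\{V\}$ if there is none. It draws $x_V$ from $k_{\mathbf T}$, reading the arguments from the report and from its own parents. Ties and conflicting values are resolved by any fixed rule, since they do not occur in a nonzero summand of (2).

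By (5), this informed model generates $Q$. Lemma 2 completes the proof. ∎

## B Proofs of Completeness

### Proof of Lemma 5

By introducing duplicates $g_{j'}$ and requiring $g_{j'}/g_j$ to be constant, we may assume that every exponent is $-1$, $0$ or $1$.

For each $g_j$, add a childless vertex $W_j$ whose parents are the arguments of $g_j$. All conditioning on new vertices below is at all levels.

For a condition of the first kind, put its term in $\mathcal Z$, further conditioned on $W_j$.

A condition of the second kind has the form $\prod_{j\in J}g_j\propto\prod_{j\in J'}g_j$. Let $\mathbf P$ be the union of the argument sets involved. Add a fresh childless vertex $W_0$ with parents $\mathbf P$, and put in $\mathcal Z$ the two terms

$$
p(\mathbf P\mid W_0,\mathbf W_J),\qquad p(\mathbf P\mid W_0,\mathbf W_{J'}).
$$

Write $s_j,s_j'$ for the kernels of $W_j$ in two completions. Conditioning a term on $W_j=w$ multiplies it by $s_j(w\mid\cdot)$ and renormalizes.

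Suppose that the completions agree on $\mathcal Z$. Fix a level $w_j$ of each new vertex and put $g_j=s_j(w_j\mid\cdot)/s_j'(w_j\mid\cdot)$. The conditions of the first kind follow at once. Those of the second kind follow from

$$
g_0\prod_{j\in J}g_j\ \propto\ \frac{p'(\mathbf P)}{p(\mathbf P)}\ \propto\ g_0\prod_{j\in J'}g_j. \tag{6}
$$

Conversely, suppose that the system is solved, and define each auxiliary $g_0$ so that (6) holds. Let $W_j$ take values in the joint state space of its parents. Let $s_j$ copy the parents, with a small probability of uniform noise. This matrix is close to the identity, so the equations

$$
\sum_w s_j(w\mid\mathbf x)\,t_j(w)=g_j(\mathbf x)
$$

have a positive solution $t_j$. Then $s_j'(w\mid\mathbf x)=s_j(w\mid\mathbf x)t_j(w)/g_j(\mathbf x)$ is a positive kernel. In each input, the factors $1/g_j$ cancel the ratio between the two families, and the factors $t_j(w)$ disappear on normalization. ∎

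### Proof of Lemma 6

In the counterexamples below, any original variable that is not mentioned is an independent fair coin. There are three cases.

**Case 1: an edge $U\to V$ of $\mathcal G'$ is missing from $\mathcal G$.** Let $\mathbf B=\mathbf V\setminus\{U,V\}$. Take the input $p(V(\mathbf b))$ and the query $p(V(\mathbf b,u))$. These are equal in $\mathcal G$. In $\mathcal G'$, let $V$ be a fair coin in one model and a symmetrically noisy copy of $U$ in the other.

**Case 2: a pair $\{U,V\}$ is a face of $\mathcal G'$ only.** Take the inputs $Q[\{U\}]$ and $Q[\{V\}]$, and the query $Q[\{U,V\}]$. In $\mathcal G$, the query is the product of the inputs. In $\mathcal G'$, compare independent fair coins with correlated fair coins.

**Case 3: a set $\mathbf F$, co-connected in $\mathcal G$, is a face of $\mathcal G'$ only.** Let $n=|\mathbf F|\ge2$ and $N=3n-2$. Choose a spanning tree of $\mathbf F$ whose edges are pairs unlinked in $\mathcal G$, and choose $R\in\mathbf F$. List each tree edge once and each singleton of $\mathbf F$ twice, obtaining sets $\mathbf C_1,\dots,\mathbf C_{N+1}$. Put $\mathbf C_0=\{R\}$.

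Apply Lemma 5 to the tilt system

$$
Q'[\mathbf C_j]\propto Q[\mathbf C_j]\,g_j\quad(0\le j\le N+1),
\qquad \prod_{j=1}^{N+1}g_j\propto g_0^N. \tag{7}
$$

The query is $Q[\{R\}]$.

*Identification in $\mathcal G^+$.* We use the following inequality of Finner (1992). If $\varphi_j$ are nonnegative functions of independent random variables, and each variable is an argument of at most $r$ of the functions, then

$$
\mathbb E\prod_j\varphi_j^{1/r}\le\prod_j(\mathbb E\varphi_j)^{1/r}.
$$

Take two models of $\mathcal G^+$ with positive observed distributions that agree on the inputs. Their restrictions to $\mathbf V$ solve (7).

Fix an assignment $\mathbf x^0$ to $\mathbf V$. In each model, for $V\in\mathbf F$, generate $Z_V$ from the kernel of $V$, using the hidden variables, private noise, and observed parent values taken from $\mathbf x^0$. No $\mathbf C_j$ contains a directed edge. Hence the law of $\mathbf Z_{\mathbf C_j}$ is $Q[\mathbf C_j]$, with the intervened variables set according to $\mathbf x^0$.

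Let $f_j$ be the ratio of this law in the second model to that in the first. By (7),

$$
\prod_{j=1}^{N+1}f_j=c\,f_0^N
$$

for some $c>0$. Exchanging the models inverts $c$, so we may assume $c\ge1$. Take expectations in the first model, where $\mathbb Ef_j=1$.

Since $\mathbf F$ is not a face of $\mathcal G$, every hidden variable and every private noise misses some vertex of $\mathbf F$. That singleton is listed twice. Each source of randomness therefore affects at most $N-1$ of the functions $f_1,\dots,f_{N+1}$. With $\theta=(N-1)/N$, Finner's and Jensen's inequalities give

$$
1\le c^{1/N}=\mathbb E\prod_{j=1}^{N+1}f_j^{1/N}
\le\prod_{j=1}^{N+1}\big(\mathbb Ef_j^{\theta}\big)^{1/(N-1)}\le1.
$$

The map $t\mapsto t^\theta$ is strictly concave, so every $f_j$ equals one. The set $\{R\}$ is on the list and $\mathbf x^0$ was arbitrary. The models thus agree on the query.

*Nonidentification in $\mathcal G'^+$.* Every positive law on $\{0,1\}^{\mathbf F}$ arises from a positive model in which the vertices of $\mathbf F$ ignore their observed parents. To see this, let the common hidden parent be a binary string, and let each vertex copy its coordinate with a small probability of error. The noise operator is close to the identity, so the preimage of the desired law is a probability distribution.

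By Lemma 5, it now suffices to find positive laws $q,r$ on $\{0,1\}^{\mathbf F}$ such that

$$
\prod_{j=1}^{N+1}\frac{q_{\mathbf C_j}}{r_{\mathbf C_j}}\propto\Big(\frac{q_R}{r_R}\Big)^N,
\qquad q_R\ne r_R. \tag{8}
$$

Let $r^0$ be uniform on the two constant strings. Let $r$ be its mixture with the uniform law, with weight $\varepsilon>0$ on the latter. Then $r_R$ is uniform. For real $\lambda$, minimize

$$
\sum_{j=1}^{N+1}\mathrm{KL}(q_{\mathbf C_j}\,\|\,r_{\mathbf C_j})-\lambda\,q_R(1) \tag{9}
$$

over the compact convex set of marginal tuples $(q_{\mathbf C_j})_j$ of laws on $\{0,1\}^{\mathbf F}$.

The objective is continuous and strictly convex, so the minimizer is unique and continuous in $\lambda$. Its entries are positive, because otherwise the derivative toward the marginals of $r$ would be $-\infty$. These entries are the marginals of a positive joint law $q$, namely the Markov chain on the tree. Perturbing $q$ in all directions of total mass zero gives

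$$
\sum_{j=1}^{N+1}\log\frac{q_{\mathbf C_j}(\mathbf z)}{r_{\mathbf C_j}(\mathbf z)}=\lambda z_R+\text{constant}. \tag{10}
$$

Put $\ell(\lambda)=\log(q_R(1)/q_R(0))$. By (10), any $\lambda>0$ with $\lambda=N\ell(\lambda)$ gives (8). We find one by the intermediate value theorem.

First take $\lambda=1$ and let $\varepsilon\to0$. At $\varepsilon=0$, the objective is finite only for laws supported on the two constant strings, because the tree is connected. On those laws the objective converges as $\varepsilon\to0$. By joint lower semicontinuity of relative entropy, every limit point of the minimizers therefore minimizes

$$
(N+1)\,\mathrm{KL}(q_R\,\|\,r_R)-q_R(1).
$$

Hence $\ell(1)\to1/(N+1)$. Fix $\varepsilon$ small enough that $1>N\ell(1)$.

Next let $\lambda$ be large. For each tree neighbor $U$ of $R$, choose $z_U$ so that

$$
q_{RU}(1,z_U)/q_{RU}(0,z_U)\le e^{\ell(\lambda)}.
$$

This is possible because $e^{\ell(\lambda)}$ is a weighted average of the two such ratios. Subtract (10) at $z_R=0$ from (10) at $z_R=1$, keeping the other coordinates fixed. This gives

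$$
\lambda\le(\deg R+2)\,\ell(\lambda)+K,
$$

where $K$ does not depend on $\lambda$. Since $\deg R+2\le n+1<N$, we have $\lambda<N\ell(\lambda)$ for large $\lambda$. So $\lambda=N\ell(\lambda)$ for some $\lambda>1$. ∎

### Proof of Lemma 7

Let $X,Y$ be two sinks of a connected set, and choose a bidirected path between them inside that set. Let $\mathbf I$ be the interior of the path, which may be empty. Neither $X$ nor $Y$ has a child on the path. Add parentless vertices $A\to X$ and $B\to Y$.

*The problem.* Set every original variable off the path to $0$ by intervention, and condition on $\mathbf I=\mathbf 0$. In this context, let $Z_1,Z_3$ stand for $X$ under $A=0,1$, and let $Z_2,Z_4$ stand for $Y$ under $B=0,1$. The four interventions on $(A,B)$ give four terms with outcomes $X,Y$. Call them $p_{12},p_{23},p_{34},p_{14}$, and put $f_{ij}=p'_{ij}/p_{ij}$.

Take unknown functions $g_1,g_3$ of $X$ and $g_2,g_4$ of $Y$, and require

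$$
f_{12}\propto\frac{g_1^3}{g_2},\qquad
f_{23}\propto\frac{g_2}{g_3},\qquad
f_{34}\propto\frac{g_3}{g_4^3},\qquad
f_{14}\propto\frac{g_1}{g_4}. \tag{11}
$$

This becomes a tilt system after introducing one auxiliary function of $(X,Y)$ for each ratio.

The query is the law of $X$ under the intervention with $A=B=0$, without conditioning on $\mathbf I$. Add two conditions of the first kind, with a common unknown $g_*$ of $X$: one for the query, and one for the same term conditioned on $\mathbf I=\mathbf 0$. Lemma 5 now supplies the inputs.

*Classical identification.* In a classical model, the law of the hidden variables given $\mathbf I=\mathbf 0$ does not depend on the values assigned to $A,B$. This is because none of $X,Y,A,B$ is a parent of a vertex in $\mathbf I$. Draw the hidden variables from this law, and then draw $Z_1,\dots,Z_4$ from the corresponding kernels. The resulting joint distribution has the four $p_{ij}$ as marginals.

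Take two classical models with positive observed distributions that agree on the inputs. By (11),

$$
f_{12}f_{23}f_{34}=c\,f_{14}^3
$$

as functions of $(z_1,\dots,z_4)$. After exchanging the models if necessary, $c\ge1$. The inequality of arithmetic and geometric means gives, in the first model,

$$
1\le c^{1/3}=\mathbb E(f_{12}f_{23}f_{34})^{1/3}\le\tfrac13\,\mathbb E(f_{12}+f_{23}+f_{34})=1.
$$

Hence $c=1$, and all four ratios are equal almost surely. Every $p_{ij}$ is positive, so the four ratios have the same range.

Let $\omega$ be the common value of $\max\log f_{ij}-\min\log f_{ij}$, and let $\omega_k$ be the corresponding quantity for $g_k$. Then (11) gives

$$
\omega=3\omega_1+\omega_2=\omega_3+3\omega_4=\omega_1+\omega_4.
$$

It follows that $\omega\le2\omega/3$, so $\omega=0$ and $p'_{12}=p_{12}$. Thus $g_*$ is constant, and the models agree on the query.

*The quantum tables.* Give $X$ and $Y$ the first and second qubits of

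$$
(|00\rangle+|01\rangle+|10\rangle)/\sqrt3.
$$

Write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Let the outcome $1$ of $Z_1,Z_2,Z_3,Z_4$ correspond to projection onto $|-\rangle,|1\rangle,|0\rangle,|+\rangle$, respectively. List cells in the order $00,01,10,11$. In units of $1/12$, the tables for the pairs $12,23,34,14$ are

$$
(8,2,0,2),\quad(4,4,0,4),\quad(2,2,0,8),\quad(1,9,1,1).
$$

Using a shared classical register, mix this strategy, with weight $12$, with deterministic strings $z_1z_2z_3z_4$. Give weight $40$ to $0011$, weight $\alpha u^2$ to each of $1000$ and $1110$, and weight $\beta u^2$ to $1100$. The parameters $\alpha,\beta,u>0$ will be chosen below. This defines quantum tables $p_{ij}$.

Define $p'_{ij}$ by (11), with

$$
g_1(z)=g_4(z)=u^{-z},\qquad g_2(z)=g_3(z)=(16u^2)^{-z}.
$$

Abbreviate $s=2+(\alpha+\beta)u^2$, $t=4+\alpha u^2$ and $w=1+(2\alpha+\beta)u^2$. Up to normalization, the tables are:

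| Pair | $p_{ij}$ | $p'_{ij}$ |
|---|---|---|
| $12$ | $(48,\ 2,\ \alpha u^2,\ s)$ | $(48u,\ 32u^3,\ \alpha,\ 16s)$ |
| $23$ | $(t,\ 44,\ \beta u^2,\ t)$ | $(t,\ 704u^2,\ \beta/16,\ t)$ |
| $34$ | $(s,\ 2,\ \alpha u^2,\ 48)$ | $(16s,\ 32u^3,\ \alpha,\ 48u)$ |
| $14$ | $(1,\ 49,\ w,\ 1)$ | $(u,\ 49u^2,\ w,\ u)$ |

*The tilted tables are classical.* The tables $p'$ agree on the marginals of $Z_1$ and $Z_2$ exactly when

$$
\frac{\alpha+16s}{48+32u^2}=\frac{w+u}{1+49u},
\qquad
\frac{16s+32u^3}{\alpha+48u}=\frac{t+\beta/16}{t+704u^2}. \tag{12}
$$

The same two equations give agreement on $Z_4$ and $Z_3$.

At $u=0$, the equations read $(\alpha+32)/48=1$ and $32/\alpha=1+\beta/64$. Their solution is $(\alpha,\beta)=(16,64)$, and the Jacobian in $(\alpha,\beta)$ there is triangular and nonsingular. By the implicit function theorem, (12) has positive solutions for small $u>0$ that tend to $(16,64)$.

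We use the theorem of Fine (1982) in the following form. Consider four binary pair tables on a cycle, with consistent single-variable marginals, and let $d_e$ be the probability of disagreement in table $e$. The tables have a joint distribution if and only if

$$
0\le\sum_{e'\ne e}d_{e'}-d_e\le2\quad\text{for each }e.
$$

For $p'$, as $u\to0$, the values $d_{12},d_{23},d_{34}$ tend to $1/3$ and $d_{14}$ tends to $1$. So all these inequalities hold for small $u$, except possibly the lower bound for $e=14$. For that bound, write $d_{ij}=2p'_{ij}(0,1)+p'(Z_i=1)-p'(Z_j=1)$. The single-variable terms cancel, leaving

$$
\begin{aligned}
d_{12}+d_{23}+d_{34}-d_{14}
&=2\big[p'_{12}(0,1)+p'_{23}(0,1)+p'_{34}(0,1)-p'_{14}(0,1)\big]\\
&=2\Big(\frac{704}{12}-49\Big)u^2+o(u^2).
\end{aligned}
$$

This is positive for small $u$. Thus the tables $p'$ have a joint distribution on $\{0,1\}^4$. Moreover,

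$$
p(Z_1=1)\to\frac1{26},\qquad p'(Z_1=1)\to1. \tag{13}
$$

*Placing the tables in the graph.* Let $A$, $B$ and all original variables off the path be independent fair coins.

For the quantum model, place the bipartite state generating $p$ on the first edge of the path, starting at $X$. Let $\Phi$ be the projector onto the standard maximally entangled state of two systems, each with the dimension of the system intended for $Y$. Place this state on every later edge. Each interior vertex measures its two systems with $E(0)=\Phi/2$ and $E(1)=I-\Phi/2$. By the teleportation identity (Bennett et al., 1993), conditional on $\mathbf I=\mathbf 0$, the endpoints share the original bipartite state. Their tables are therefore $p$.

For the classical model, place a string with the joint distribution of $p'$ on the first edge, and independent uniform strings on the later edges. An interior vertex outputs a fair coin if its two strings agree, and outputs $1$ otherwise. Each endpoint outputs the coordinate of its string selected by its treatment. Conditional on $\mathbf I=\mathbf 0$, all strings agree and the first has its original law. The tables are therefore $p'$.

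In both models, replacing an interior outcome $0$ by $1$ cannot decrease the probability of an observed configuration. The tables are positive, so both observed distributions are positive. Also, in both models, conditioning on $\mathbf I=\mathbf 0$ does not change the law of $X$. Hence the two conditions involving $g_*$ hold, with $g_*$ the ratio of the laws of $Z_1$.

The two models solve the tilt system. By Lemma 5 they extend to models that agree on all inputs, and by (13) they disagree on the query. ∎

### Proof of Theorem 1

Lemma 3 shows that (b) implies (c).

An extension creates no new face with two or more elements, and no edge between original vertices. So (b) implies that $\mathcal G^+$ covers $\mathcal G'^+$. By Lemmas 3 and 1, any counterexample to identification in $\mathcal G'^+$ gives one in $\mathcal G^+$. This proves (a).

If (b) fails, Lemma 6 shows that (a) fails. It also shows that (c) fails. Indeed, the extension in Lemma 6 adds only childless vertices. Under (c), these vertices could keep their kernels and ignore the pads of their parents, so $\mathcal G^+$ would simulate every positive model of $\mathcal G'^+$. Lemma 1 would then contradict Lemma 6.

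The last assertion follows by applying the equivalence in both directions. ∎

### Proof of Corollary 1

A triple is co-connected exactly when it carries at most one directed edge. Suppose that some bidirected triangle has this property. Take the DAG with one hidden variable for each bidirected edge, and compare it with the DAG obtained by adding a common hidden parent of the triangle. Their ADMGs agree and their fusion projections differ.

Conversely, a co-connected face with at least three elements contains a co-connected triple, which is a bidirected triangle. If there is no such triangle, the ADMG determines the fusion projection.

For the count, use no directed edges and give every pair a hidden parent. Then give a further hidden parent to each member of an arbitrary family of $\lfloor n/2\rfloor$-element sets. Since $\lfloor n/2\rfloor\ge3$, distinct families give distinct fusion projections with the same ADMG. ∎

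### Proof of Theorem 2

Condition (c) is preserved by extensions, since new vertices have no bidirected edges. By Lemmas 4 and 1, any counterexample among kernel families then gives a counterexample among positive classical models. So (c) implies (b).

Quantum models give kernel families, so (b) implies (a). Lemma 7 shows that (a) implies (c). ∎
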